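# When is the splitting finite? A dichotomy for confluence of CHR modulo equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta level proof of confluence for Constraint Handling Rules (CHR) may have to split a critical corner into infinitely many cases. We determine when finitely many suffice. We consider ground states and monadic programs, whose constraints have at most one integer argument and whose guards are comparisons. Our equivalences apply a Presburger relation to the numbers of certain constraints, and they compare other constraints exactly or ignore them. If the relation has a property that we call recurrence, every monadic program that is confluent modulo the equivalence has a finite splitting, under any invariant. For every other relation, the existence of a finite splitting is Ackermann-complete for propositional programs with quantifier-free Presburger invariants, and undecidable for monadic programs. Both lower bounds hold for programs known to be terminating and confluent.

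## 1 Introduction

A terminating system is confluent modulo an equivalence when its corners, the elementary ways in which two computations can diverge, are all joinable. There are usually infinitely many corners. Christiansen and Kirkeby [4] treat them collectively by an abstract simulation, in which one meta level corner stands for many object level corners. A meta level corner that cannot be joined as a whole is *split* into cases, which are joined one by one.

With infinite splittings the method is complete, but then every object level corner can be given its own case. What a programmer or a constraint solver needs is a finite splitting. We ask when there is one. The following example shows that the answer depends on the equivalence, even for the simplest programs.

**Example 1.** Consider the program

```
job <=> done.
```

First let two states be equivalent when they contain equally many constraints. Then no transition changes the equivalence class, and every corner is joined in zero steps.

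Next let two states be equivalent when they contain the same *set* of constraints. The program is still confluent modulo the equivalence. However, the corner

$$\{\underbrace{\mathtt{job},\dots,\mathtt{job}}_{n}\}\;\approx\;\{\mathtt{job}\}\;\mapsto\;\{\mathtt{done}\}$$

takes $n$ steps to join, and no finite collection of proof cases covers all $n$.

### 1.1 Related work

For terminating programs without invariant and equivalence, finitely many critical pairs suffice [1]. Duck et al. [7] handle invariants by minimal extensions of these pairs, of which there may be infinitely many. Splitting was introduced in [3], which also exhibits a program that needs an infinite splitting. It is developed further in [4,5]. These papers give no criterion for finiteness, and we know of no later one.

The closest positive result is due to Gall and Frühwirth [10]. Their confluence test applies to *compatible* equivalences, which are congruences with an additional decomposition property. They allow arbitrary terms and non-ground states, which we do not. For Presburger relations on numbers of constraints, we replace their sufficient condition by a strictly weaker one that is also necessary (Sections 3 and 7).

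Lohrey [15] showed that ordinary confluence of length-reducing multiset rewriting is PSPACE-complete. Our question concerns the uniformity of a confluence proof, and it is closer in spirit to boundedness of Datalog programs [9].

Three of our techniques are borrowed. The combination of monotonicity and well-quasi-orders is standard for well-structured systems [8]. The separation of small from large values goes back to Rackoff [17]. Zero tests by fresh names come from Petri nets with data [18].

### 1.2 Contributions

We identify a property of Presburger equivalences, *recurrence*, and prove a dichotomy for monadic programs on ground states (Theorem 1). Recurrence guarantees a finite splitting whenever the program is confluent. Without it, the existence of a finite splitting is Ackermann-complete in the propositional case and undecidable in the monadic case. Negative instances have no finite proof in *any* abstract simulation, however rich its meta level constraints.

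The upper bound comes with a gap theorem. For a propositional program with Presburger invariant and equivalence, either all joins have bounded length, or their length grows at least linearly along a one-parameter family of corners. We also show that recurrence is coNP-complete, and that a congruence can be tested for it on a single program.

### 1.3 Overview

Section 2 fixes the setting, and Section 3 states the dichotomy. Sections 4, 5 and 6 prove its positive part, its lower bounds and its upper bound. Section 7 explains how to recognize recurrence, and Section 8 concludes.

## 2 Basic concepts, programs and equivalences

An *invariant* $I$ is a set of states closed under the transition relation $\mapsto$. Transitions and the state equivalence $\approx$ are always restricted to $I$. A *corner* is either an $\alpha$ corner, where $s_0\mapsto s_1$ and $s_0\mapsto s_2$, or a $\beta$ corner $s_1\approx s_0\mapsto s_2$. Its *wings* are $s_1$ and $s_2$. A *join* consists of two paths that lead from the wings to equivalent states. The *distance* of a corner is the least total length of a join, or $\infty$ if there is none.

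We use Huet's definition [12], as in [3,5]: a system is *confluent modulo* $\approx$ if any two states reachable from equivalent states can be joined. All its corners are then joinable. For terminating systems the converse holds [12].

### 2.1 Programs

A CHR program is *monadic* if it satisfies the following conditions.

- Predicates have arity 0 or 1, and arguments are variables or integers.
- Guards are conjunctions of comparisons ($<,\le,=,\ne$) between variables and integers.
- Every variable of a rule occurs in its head, and bodies contain no built-ins.

It is *propositional* if all predicates have arity 0. A state is a finite multiset of ground constraints, and we write multiset union as $+$. A transition applies a ground rule instance whose guard is true. As in [4], there is no propagation history.

We often work with pairs of states. A *step* is a ground rule instance with a true guard, marked as acting on the left or the right component, and a *word* is a sequence of steps. Words are *monotonic*: a word that leads from the pair $z$ to $z'$ also leads from $z+r$ to $z'+r$.

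### 2.2 Equivalences

A *formula* is a Boolean combination of conditions $f(x)\ge t$ and $f(x)\equiv t \pmod n$, where $f$ is a linear form with integer coefficients. Numbers are written in binary. Every Presburger set is defined by such a quantifier-free formula.

**Definition 1.** Let $\sim$ be a Presburger equivalence on $\mathbb N^d$. An *extension* of $\sim$ to the states of a program is given by a list of $d$ *counted* predicates and a set of *visible* predicates. Let $\#s\in\mathbb N^d$ give the numbers of constraints in $s$ with the counted predicates. Then $s\approx s'$ holds when $\#s\sim\#s'$ and the two states have the same multiset of visible constraints. Predicates that are neither counted nor visible are *hidden*.

Identity is the case where $d=0$ and all predicates are visible.

Given finitely many formulas over $\mathbb N^D$, let $f_1,\dots,f_m$ be the forms in their inequalities, together with the $D$ coordinates. Let $N$ be the product of their moduli, and let $h\ge1$ exceed all their constants in absolute value. The *profile* of $x$ consists of $x \bmod N$ and the values $f_i(x)$, truncated to the interval $[-h,h]$. Points with the same profile satisfy the same given formulas.

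### 2.3 Counter systems

A *vector addition system with states* (VASS) is a finite automaton whose transitions add integer vectors to counters, which must remain non-negative. An *accepting run* leads from $q_{\rm in}$ to $q_{\rm out}$, with all counters zero at both ends. Sizes are measured in unary. We write $F_j$ for the fast-growing functions, and ACKERMANN for the class $\mathbf F_\omega$ of [19]. We use three known facts.

- **(V1)** The existence of an accepting run is ACKERMANN-hard [6,13].
- **(V2)** There is a constant $\kappa$ such that a VASS with $j$ counters and size $\nu\ge2$, if it has an accepting run, has one of length at most $F_{j+\kappa}(\nu)$. This is a weak form of the small witness property in [14, Section 5].
- **(V3)** With two counters, unit updates and zero tests, the existence of an accepting run is undecidable [16].

## 3 Finite splittings and recurrence

We recall what we need from [4]. A meta level corner is a corner with meta variables, subject to meta level constraints. It *covers* the object level corners obtained by satisfying these constraints, and it is *inconsistent* if it covers none. It is *joinable* if there are meta level paths from its wings to equivalent meta level states. Each instance of a meta level transition is an object level transition or, in a general abstract simulation, possibly an equality.

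A program has finitely many *critical* meta level corners. They cover all corners except certain $\alpha$ corners whose rule applications commute or have the same result. A *splitting* of a meta level corner is a set of meta level corners that together cover the same object level corners as it does.

**Definition 2.** A program with invariant and equivalence *has a finite splitting* if each critical meta level corner can be split into finitely many corners, each joinable or inconsistent.

**Lemma 1.** A monadic program has a finite splitting if and only if the distances of its corners have a finite upper bound.

*Proof.* The paths that join a meta level corner instantiate to a join, of at most the same length, for each corner that it covers. Hence finitely many joinable meta level corners cover only corners of bounded distance. The corners that no critical corner covers have distance at most 2.

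Conversely, let $K$ bound the distances, and take a critical meta level corner. For each pair of rule sequences of total length at most $K$, lift the rules with fresh meta variables. Add constraints saying that the heads are present and the guards hold at the successive steps from the two wings, and that the last two states are equivalent. The equations, the modal constraints and the constraint `equiv` of [4] express this. Each resulting subcorner is joinable or inconsistent, and together these finitely many subcorners form a splitting. ∎

The first half of the proof applies to every abstract simulation. Unbounded distances therefore cannot be overcome by choosing another one.

We now define the property that separates the two equivalences of Example 1. Let $E\subseteq\mathbb N^{2d}$ be the set of pairs related by $\sim$.

**Definition 3.** A vector $\pi\in\mathbb N^{2d}$ is a *direction* of $\sim$ if there is a $z$ with $z+k\pi\in E$ for all $k\ge0$. The equivalence is *recurrent* if, for every $e\in E$ and every direction $\pi$, there is a $k\ge1$ with $e+k\pi\in E$.

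By repetition, recurrence gives arbitrarily large $k$ with $e+k\pi\in E$.

**Example 2** (continuing Example 1). The first equivalence is recurrent with $k=1$. The second has the direction $(\{\mathtt{job}\},\emptyset)$, along which the pair $(\emptyset,\emptyset)$ never returns to $E$. The relation $\lfloor x/2\rfloor=\lfloor y/2\rfloor$ on $\mathbb N$ is recurrent with $k=2$, although it is not a congruence.

**Theorem 1.** Let $\sim$ be a Presburger equivalence on $\mathbb N^d$.

1. If $\sim$ is recurrent, then every monadic program that is confluent modulo an extension of $\sim$, under any invariant, has a finite splitting.
2. If $\sim$ is not recurrent, then it is ACKERMANN-complete to decide whether a propositional program, with an extension of $\sim$ and an invariant given by a formula, has a finite splitting.
3. If $\sim$ is not recurrent, then the existence of a finite splitting is undecidable for monadic programs with an extension of $\sim$. This holds for invariants of the explicit form given in Section 5.2.

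The lower bounds in 2 and 3 hold for programs that are terminating and confluent modulo the extension under the invariant. In particular, the conclusion of 1 holds only for recurrent equivalences.

## 4 Recurrent equivalences need finitely many cases

The proof of the first part transfers the join of a small corner to larger ones. Monotonicity keeps the join applicable, and recurrence ensures that it still ends in equivalent states. Nothing is assumed about the invariant.

*Proof of Theorem 1(1).* All corners are joinable. Suppose that their distances are unbounded, and choose corners $\Lambda_1,\Lambda_2,\dots$ whose distances tend to infinity.

The wing pair of $\Lambda_n$ is obtained from an equivalent pair $z_n$ by a word $v_n$. For an $\alpha$ corner, $z_n=(s_0,s_0)$ and $v_n$ has two steps. For a $\beta$ corner, $z_n=(s_1,s_0)$ and $v_n$ has one step. Take profiles with respect to a formula for $E$. After passing to a subsequence, we may assume the following.

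- **(i)** All $v_n$ use the same rules on the same sides, and all $\#z_n$ are congruent modulo $N$.
- **(ii)** Each sequence $(f_i(\#z_n))_n$ is constant, or strictly increasing with values $\ge h$, or strictly decreasing with values $\le-h$.
- **(iii)** For each $n$ there is a strictly increasing map $\sigma_n$, defined on the integers that occur in $z_1$ or in the program. It fixes those of the program, maps $v_1$ to $v_n$, and satisfies $\sigma_n(z_1)\subseteq z_n$.

To obtain (iii), list the integers that occur in $z_n$ or in the program in increasing order. Label each by the multiplicities of the unary constraints on it in the two components. Give it also a tag that records which integer of the program it is, if any, and which rule variables it instantiates in $v_n$. There are finitely many tags. Compare tags by equality and multiplicities componentwise.

By the lemmas of Dickson and Higman [11], there is an infinite subsequence in which each labelled list embeds into all later ones, and in which the multiplicities of nullary constraints do not decrease. The embeddings of the first list are the maps $\sigma_n$.

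Put $\pi=\#z_2-\#z_1$, which is non-negative. By (i) and (ii), all points $\#z_1+k\pi$ have the same profile. Hence $\pi$ is a direction.

Let the word $w$ join $\Lambda_1$, so that $v_1w$ leads from $z_1$ to an equivalent pair $z'$. Every integer used by $w$ occurs in $z_1$ or in the program, and $\sigma_n$ preserves all guards. By monotonicity, $v_n\sigma_n(w)$ leads from $z_n$ to

$$z'_n=\sigma_n(z')+\bigl(z_n-\sigma_n(z_1)\bigr).$$

Each of $z'$, $z_n$ and $z_1$ has the same visible constraints in its two components, so $z'_n$ does too. Furthermore,

$$\#z'_n=\#z'+\#z_n-\#z_1 .$$

For all sufficiently large $n$ and $k$, this vector has the same profile as $\#z'+k\pi$. Indeed, both are congruent to $\#z'$ modulo $N$. A form that is constant in (ii) takes the value $f_i(\#z')$ on both, and any other form is truncated to the same end of $[-h,h]$ on both.

By recurrence, $\#z'+k\pi\in E$ for arbitrarily large $k$. Thus $z'_n$ is an equivalent pair for all large $n$, and $\Lambda_n$ has distance at most $|w|$. This is a contradiction, and Lemma 1 gives the result. ∎

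In particular, every monadic program that is confluent in the ordinary sense under some invariant has a finite splitting. This includes the four-rule example with integer guards in [4]. The restriction on arity is needed.

**Example 3.** Consider the following program, with identity as the equivalence.

```
s <=> a.     at(X), end(X), a <=> true.
s <=> b.     at(X), end(X), b <=> true.
at(X), edge(X,Y) <=> at(Y).
```

Let the invariant consist of the states reachable from the queries `s, at(0), edge(0,1), ..., edge(n-1,n), end(n)`. Every maximal derivation ends in the empty state, so the program is confluent. Yet the corner between the two rules for `s` has distance $2n+2$ at the $n$-th query.

## 5 Why the other equivalences are difficult

Assume that $\sim$ is not recurrent. Then there are vectors $a,a',c,c',p,p'\in\mathbb N^d$ with

$$a\sim a',\qquad c+kp\sim c'+kp'\ \ (k\ge0),\qquad a+kp\not\sim a'+kp'\ \ (k\ge1).$$

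We read these vectors as multisets of nullary counted constraints. They allow the equivalence to test whether $k$ is zero. We use $k$ as fuel. Every corner will be joinable by burning all the fuel, and an accepting run of a counter system will provide the only shortcut.

### 5.1 Propositional programs

Let $\mathcal A$ be a VASS with control states $Q$. The program has visible predicates $y$ (fuel), $o$, and one predicate $x_i$ for each counter. It has hidden *control* predicates as listed below. A *configuration* $\langle\gamma,k,x\rangle$, where $x$ is a multiset of counter constraints, denotes the following state.

| control $\gamma$ | side | kind | state |
|---|---|---|---|
| `start`, `top` | left | open | $\gamma+ky+x+o+c+kp$ |
| `dump`, $q\in Q$ | left | closed | $\gamma+ky+x+a+kp$ |
| `on` | right | open | $\gamma+ky+o+c'+kp'$ |
| `off` | right | closed | $\gamma+ky+a'+kp'$ |

On the right side, $x$ is always $0$. The invariant is the set of all configurations, which is defined by a formula. The choice of vectors gives the following property.

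> **(∗)** Equivalent configurations have the same fuel, counters and kind. A left and a right configuration that agree on these are equivalent if and only if they are open or have no fuel.

A *burning* move decreases $k$ by one, and a *free* move leaves it unchanged. The moves are:

1. $\gamma\to\gamma$, burning, for every control $\gamma$;
2. $\mathtt{start}\to q_{\rm in}$, $\mathtt{top}\to q_{\rm out}$, $\mathtt{on}\to\mathtt{off}$, and $q\to\mathtt{dump}$ for $q\in Q$, all free;
3. $q_{\rm out}\to\mathtt{top}$ and $\mathtt{off}\to\mathtt{on}$, burning;
4. each transition of $\mathcal A$, with its effect on $x$, burning;
5. $\mathtt{dump}\to\mathtt{dump}$, removing one $x_i$, free.

Each move is one simplification rule. It replaces the old control and the constant part of its row ($o+c$, $a$, $o+c'$ or $a'$) by the new ones, and it updates the counters. A burning move also consumes $y+p$ on the left side, or $y+p'$ on the right. These rules preserve the invariant and the side.

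The moves in 2 form no cycle. The length of any derivation from $\langle\gamma,k,x\rangle$ is therefore bounded in terms of $k$ and $|x|$. The only final configurations are $\langle\mathtt{dump},0,0\rangle$ and $\langle\mathtt{off},0,0\rangle$, and they are equivalent. Thus the program is terminating and confluent modulo $\approx$, whatever $\mathcal A$ is.

**Lemma 2.** The program has a finite splitting if and only if $\mathcal A$ has an accepting run.

*Proof.* We apply Lemma 1. Consider first a corner whose wings are on the same side. By (∗), the wings differ in a bounded number of fuel and counter constraints. At most two moves take each wing to `dump`, or to `off` on the right side. Moves 1 and 5 then remove the fuel and counter constraints that the wings do not share. These corners have bounded distance.

Any other corner is a $\beta$ corner $s_1\approx s_0\mapsto s_2$ with $s_0$ and $s_1$ on opposite sides. Then $s_0$ and $s_1$ have empty counters and the same fuel $k$. If $k=0$, all derivations have bounded length, so the distance is bounded. If $k\ge1$, both are open, and there are three possibilities for the transition.

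- It is move 1. Then $s_1$ makes move 1 as well, which joins the corner.
- It is $\mathtt{top}\to q_{\rm out}$ or $\mathtt{on}\to\mathtt{off}$. Then $s_2$ returns by move 3 and $s_1$ makes move 1, which joins the corner.
- It is $\mathtt{start}\to q_{\rm in}$.

Only the last possibility remains. It gives the corners

$$\Lambda_k:\qquad\langle\mathtt{on},k,0\rangle\;\approx\;\langle\mathtt{start},k,0\rangle\;\mapsto\;\langle q_{\rm in},k,0\rangle .$$

Suppose that $\mathcal A$ has an accepting run of length $\ell$. For $k>\ell$, the wing $\langle q_{\rm in},k,0\rangle$ follows the run and then moves to $\langle\mathtt{top},k-\ell-1,0\rangle$. The other wing burns $\ell+1$ units, and the two are equivalent. For $k\le\ell$, all derivations have bounded length. Hence all distances are bounded.

Suppose that $\mathcal A$ has no accepting run. No move enters `start` from another control, and none leaves `dump`. So $\langle q_{\rm in},k,0\rangle$ cannot reach an open configuration with empty counters. By (∗), a join must burn all the fuel in both wings, and $\Lambda_k$ has distance at least $2k$. ∎

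Together with (V1), this proves the lower bound in Theorem 1(2).

A finite splitting may also be very large. If the shortest accepting run has length $\ell$, then for $k\le\ell$ every join of $\Lambda_k$ has exactly $k$ burning moves from the `on` wing. The corners $\Lambda_1,\dots,\Lambda_\ell$ thus need different rule sequences, and so different cases in the meta level system of [4]. By (V1), no primitive recursive function of the program size bounds the number of cases needed when a finite splitting exists.

### 5.2 Monadic programs

*Proof of Theorem 1(3).* Let $\mathcal A$ be a machine as in (V3). We modify the construction by making $y$, $x_1$ and $x_2$ unary.

The fuel of a configuration is now a finite *set* of constraints $y(n)$ with $n>0$, and $k$ is its size. On the left side, $x$ is any multiset of constraints $x_i(n)$. A left configuration also contains two hidden constraints $\mathit{cur}_1(n_1)$ and $\mathit{cur}_2(n_2)$, with $n_1=n_2=0$ when the control is `start`. The invariant is again the set of all configurations.

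A burning move consumes an arbitrary fuel constraint $y(Y)$, together with $p$ or $p'$. Move 5 removes an arbitrary counter constraint. In move 4, the counter operations are implemented as follows.

- An increment of counter $i$ keeps $\mathit{cur}_i(X)$ and adds $x_i(X)$.
- A decrement keeps $\mathit{cur}_i(X)$ and removes $x_i(X)$.
- A zero test replaces $\mathit{cur}_i(X)$ by $\mathit{cur}_i(Y)$, where $y(Y)$ is the fuel being burnt.

The invariant is preserved. Since the $\mathit{cur}_i$ are hidden, property (∗), termination and confluence hold as before. So does the case analysis of Lemma 2, where we let the two wings burn the same fuel constraints. There is now one corner $\Lambda_k$ for each fuel set of size $k$.

Consider a derivation from its wing with control $q_{\rm in}$. Each zero test gives counter $i$ a name that it has not had before. A constraint $x_i(n)$ that is present at that moment can therefore never be removed before `dump` is entered. Hence `top` is reached with empty counters only if every zero test was applied to an empty counter, which means that $\mathcal A$ has an accepting run. Conversely, an accepting run of length $\ell$ can be followed whenever $k>\ell$.

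Thus Lemma 2 holds for this program too, and (V3) gives undecidability. ∎

## 6 Deciding finite splitting for propositional programs

Here the equivalence may be part of the input. An extension of a Presburger equivalence to a propositional program is defined by a formula, so the following result completes the proof of Theorem 1. It does not require termination.

**Theorem 2.** Given a propositional program with an invariant and an equivalence defined by formulas, one can compute numbers $K$ and $b\ge1$ such that exactly one of the following holds.

- **(a)** Every corner has distance at most $K$.
- **(b)** There are vectors $x,\pi$ such that, for every $n\ge0$, the vector $x+n\pi$ is the wing pair of a corner of distance greater than $n/b$.

Deciding which one holds is in ACKERMANN.

*Proof.* Pairs of states are points of $\mathbb N^D$, where $D$ is twice the number of predicates. Let $T$ be the set of equivalent pairs and $C$ the set of wing pairs. The state $s_0$ of a corner is determined by $s_2$ and the rule applied, so $C$ is defined by a formula of polynomial size.

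Take profiles with respect to the formulas for $C$, for $T$, and for the applicability of each step. Let $b\ge1$ bound the change of any form $f_i$ in one step.

By Cramer's rule, we can compute a number $\Delta$, exponential in the input size, with the following property. Every solvable system of equations $f_i(u)=v_i$ $(i\in J)$ with all $|v_i|\le t$ has a rational solution $u$ with $|f_j(u)|\le\Delta t$ for all $j$.

*Rays.* Let $x\in C$ and $t\ge h$. Suppose that each form is either *small*, meaning $|f_i(x)|\le t$, or *large*, meaning $|f_i(x)|>\Delta t+h$. Choose $u$ as above, agreeing with $x$ on the small forms. Let $\pi$ be a positive multiple of $x-u$ that is integral and divisible by $N$.

Then $f_i(\pi)=0$ for the small forms. For the large forms, $f_i(\pi)$ is non-zero and has the sign of $f_i(x)$. Since the coordinates are among the forms, $\pi\ge0$. All points $x+n\pi$ have the profile of $x$, so they lie in $C$. Every large form satisfies $|f_i(x+n\pi)|\ge h+n$.

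*The limit system.* Starting from $x$, keep track of the residue modulo $N$ and the exact values of the small forms. Treat each large form as permanently equal to $h$ or $-h$, according to its sign at $x$. These data determine a profile, and hence which steps apply and whether $T$ has been reached. We call this the limit system. Since one step changes a form by at most $b$, we have:

> **(∗∗)** If all large forms have absolute value at least $h+b|w|$ at $x+n\pi$, then the word $w$ leads from $x+n\pi$ to $T$ if and only if it reaches $T$ in the limit system.

Reaching $T$ in the limit system is a VASS problem. The residue is kept in the control state. Each small coordinate has a counter, and a step subtracts its head before adding its result. Every other small form is kept as the difference of two counters.

The VASS first loads the initial values. At the end it guesses a profile that satisfies $T$ and verifies it by emptying the counters. For a pair of counters, it subtracts the guessed value and decrements both together. If the guessed value is $h$ or $-h$, it may also decrement the appropriate one alone. A single counter is treated likewise.

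This VASS has at most $2m$ counters, and its size is at most $Lt$ for a number $L$ that is elementary in the input size. By (V2), if the limit system reaches $T$, it does so by a word of length at most

$$G(t)=F_{2m+\kappa}(Lt).$$

*Choosing the threshold.* Define

$$t_0=h,\qquad t_{j+1}=\Delta t_j+h+b\,G(t_j),\qquad K=G(t_m).$$

Let $x\in C$. One of the $m+1$ disjoint intervals $(t_j,t_{j+1}]$, $0\le j\le m$, contains none of the $m$ numbers $|f_i(x)|$. Apply the constructions above with $t=t_j$. Every large form then exceeds $h+b\,G(t)$ in absolute value at $x$.

If the limit system reaches $T$, it does so by a word of length at most $G(t)\le K$. By (∗∗) with $n=0$, the same word leads from $x$ to $T$.

If it does not, then (∗∗) shows that any word $w$ leading from $x+n\pi$ to $T$ satisfies $h+b|w|>h+n$. This gives (b).

Thus (a) or (b) holds, and they clearly exclude each other.

*Complexity.* Statement (a) says that for every $x\in C$, one of the finitely many words of length at most $K$ leads from $x$ to $T$. This is a Presburger sentence, decidable in time elementary in $K$ and the input size. The number $K$ arises from $m+1$ applications of $F_{2m+\kappa}$, interleaved with elementary functions, and $m$ is polynomial in the input size. The running time is therefore bounded by $F_\omega$ of an elementary function of the input size. ∎

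By Lemma 1, a finite splitting exists exactly in case (a). Its cases can then be listed, one for each critical corner and word of length at most $K$, and each is defined by a formula.

## 7 Recognizing recurrence

It is much easier to decide whether an equivalence guarantees finite splittings for all programs than to decide the question for one program.

**Proposition 1.** Given a formula that defines an equivalence, deciding recurrence is coNP-complete.

*Proof.* Let $\pi$ be divisible by $N$. In the formula for $E$, replace each inequality $f(z)\ge t$ by

$$f(\pi)>0\ \lor\ \bigl(f(\pi)=0\land f(z)\ge t\bigr),$$

and call the result $E_\pi(z)$. For all large $k$, we have $z+k\pi\in E$ if and only if $E_\pi(z)$ holds.

We claim that recurrence fails exactly when there are $e,z,\pi\in\mathbb N^{2d}$ with

$$\pi\equiv0\pmod N,\qquad E(e),\qquad E_\pi(z),\qquad\neg E_\pi(e).$$

If recurrence fails, multiply the offending direction by $N$. Conversely, given such vectors and a sufficiently large $k_0$, the vector $k_0\pi$ is a direction, witnessed by $z+k_0\pi$, along which $e$ never returns to $E$. The displayed condition is an existential Presburger formula of polynomial size, so it can be checked in NP [2].

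For hardness, let $\varphi(x)$ be a formula. Its satisfiability is NP-hard. Put $(x,g,y)\sim(x',g',y')$ when $x=x'$, $y=y'$, and either $g=g'$ or $y=0\land\varphi(x)$. This is an equivalence. If $\varphi$ is unsatisfiable, it is the identity, which is recurrent. If $\varphi(x)$ holds, the pair $((x,0,0),(x,1,0))$ never returns along the direction that increases $y$ on both sides. ∎

The programs of Section 5 use an invariant and hidden constraints. For a *congruence*, that is, an equivalence preserved by addition, neither is needed to expose a failure of recurrence. Let the *eraser* be the program that has only the $d$ counted predicates, all nullary, and the rule $u$ `<=> true` for each of them. We give it no invariant and take $\sim$ itself as the state equivalence.

**Proposition 2.** For a Presburger congruence $\sim$ on $\mathbb N^d$, the following are equivalent.

1. It is recurrent.
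2. The eraser has a finite splitting modulo $\sim$.
3. Whenever $c+p\sim c+p'$, there is a $k\ge1$ with $kp\sim kp'$.

*Proof.* (1 ⇒ 2) Every state of the eraser reaches the empty state, so it is confluent modulo $\sim$. Apply Theorem 1(1).

(2 ⇒ 3) Let $K$ bound the distances, and let $c+p\sim c+p'$. By induction, $c+kp\sim c+kp'$ for every $k$. Fix $k\ge1$. We maintain vectors $u,u'\in\mathbb Z^d$ such that $u+kp$ and $u'+kp'$ are equivalent states, starting with $u=u'=c$.

While $u$ or $u'$ has a positive entry, erase the corresponding constraint on that side, and join the resulting $\beta$ corner in at most $K$ steps. No entry increases, and the sum of the positive entries decreases. After at most $2|c|$ rounds, all entries lie between $-2|c|(K+1)$ and $0$.

This range does not depend on $k$, so two values $k$ and $k+j$, with $j\ge1$, give the same outcome $(u,u')$. Put $g=u+kp\le kp$ and $g'=u'+kp'\le kp'$. Then $g\sim g'$ and $g+jp\sim g'+jp'$. It follows that

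$$g+jp\sim g+jp'\qquad\text{and}\qquad g'+jp\sim g'+jp'.$$

So $jp$ can be exchanged for $jp'$ in any context that contains $g$ or $g'$. Let $n=kj$. Since $np\ge g$ and $np'\ge g'$, repeated exchange gives

$$2np\;\sim\; np+np'\;\sim\;2np'.$$

(3 ⇒ 1) Let $(p,p')$ be a direction, witnessed by $(c,c')$. Then $c+p\sim c'+p'\sim c+p'$, so $kp\sim kp'$ for some $k\ge1$. Adding this to any $a\sim a'$ gives $a+kp\sim a'+kp'$. ∎

We can now compare with the condition of Gall and Frühwirth [10]. They call a congruence compatible if $x_1+x_2\sim y$ always implies $y=y_1+y_2$ with $y_1\sim x_1$ and $y_2\sim x_2$.

Compatible congruences are recurrent. To see this, take a $\beta$ corner $s_1\sim u+s_2\mapsto s_2$ of the eraser. Compatibility gives $s_1=t+t'$ with $t\sim u$ and $t'\sim s_2$. If $t$ is empty, the wings are equivalent. Otherwise, decompose $u$ along the constraints of $t$. All but one of these constraints are equivalent to the empty state, and erasing the remaining one joins the corner. Since $\alpha$ corners have distance at most 2, condition 2 holds.

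The converse fails. By condition 3, every cancellative congruence is recurrent. This includes the congruence generated by $\{\mathtt c,\mathtt c\}\sim\{\mathtt d\}$, which is shown in [10, Example 5] not to be compatible.

## 8 Conclusion

For monadic programs on ground states and the equivalences of Definition 1, recurrence decides whether confluence can always be established by finitely many meta level cases. When it holds, no invariant can force an infinite splitting. When it fails, the existence of a finite splitting is as hard as VASS reachability for propositional programs, and undecidable once constraints carry one argument.

This suggests a division of work for a confluence checker. It can test the equivalence once, and for a recurrent one a search through joins of increasing length is complete. For the others, a complete method must use more than finitely many fixed paths, for instance induction over families of corners such as those in Theorem 2(b).

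We have not treated non-ground states, built-ins in rule bodies or propagation histories. Nor do our equivalences look inside terms, so the permutation equivalence on lists used in [4] is not covered. A counterpart of recurrence for such equivalences remains to be found.
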